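# How Wide Must the First Layer of MCMC-Net Be? Sharp Rates for Inclusions in Three Imaging Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogates in MCMC-Net begin with a fully connected layer that compresses the unknown coefficient to 256 numbers. We ask what accuracy a first layer of width $r$ permits when the rest of the network is unrestricted. For inclusions in $\mathbb R^d$ with $C^s$ boundary and unknown position and topology, the best uniform error is of exact order $r^{-(2s-1)/(d-1)}$ for electrical impedance tomography. It is of exact order $r^{-(2s+1)/(d-1)}$ for diffuse optical and quantitative photoacoustic tomography. One random layer attains all three rates, and the same rates hold for the posterior in Hellinger distance. Point values of the level-set function give only $r^{-s/d}$. For $d\le3$ and $s>d$, adapting a finite-precision network to the prior gains a further factor $r^{-1/2}$ in mean square, which is sharp up to logarithms.

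## 1. Introduction

Majee, Abhishek, Strauss and Khan [1] speed up Bayesian inversion by evaluating the likelihood with a neural network. They treat electrical impedance tomography (EIT), diffuse optical tomography (DOT) and quantitative photoacoustic tomography (QPAT). Their approximation theorem concerns a network that reads more and more point values of a level-set or radial function.

The networks in their main experiments work differently. They receive the coefficient itself, as a vector of length 1345, 549 or 2904, and a dense layer reduces it to $16\times16$ numbers. Later layers cannot restore what this layer discards. We determine how much it has to discard.

### 1.1. Background

Encoding errors are usually bounded by reconstructing the input from its code and using continuity of the forward map [1, 2]. For inclusions, measured by the volume of the symmetric difference, this route cannot go beyond $r^{-s/(d-1)}$.

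The closest quantitative results are upper bounds for other inputs. Kow, Aspri, Francini and Wang [3] obtain algebraic ranks for neural approximation of the Dirichlet-to-Neumann map, for smooth conductivities under a smallness condition. Harbrecht and Schwab [4] obtain expression rates for shapes given as parametrized deformations of a reference domain. Lower bounds such as those of Adcock, Griebel and Maier [5] concern the worst operator in a large class and count training samples.

We borrow several ideas:

- Testing an indicator against its defining polynomial comes from the recovery of shapes from moments [6]. See [7] for recovery from cell averages.
- Compression of tree-structured data is model-based compressed sensing [8].
- Faster convergence of functionals is familiar from adjoint methods [9].
- Our lower bounds use the antipodal map in Pinkus's proof of the Hobby–Rice theorem [10], and the two-party splitting used for sketches [11].
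- The gain of half an order by randomization is classical for integration [12].

### 1.2. Contribution

Put
$$
\alpha=\begin{cases}2s-1&\text{for EIT},\\ 2s+1&\text{for DOT and QPAT},\end{cases}
\qquad \gamma=\frac{\alpha}{d-1}.
$$

- The best uniform error at width $r$ is of order $r^{-\gamma}$ (Theorem 1). The lower bound allows arbitrary integrable weights and exact arithmetic. To our knowledge, these are the first matching bounds for this width.
- The same order holds for the surrogate posterior (Theorem 2).
- Point values of the level-set function give exactly $r^{-s/d}$, and no linear encoder of that function beats $r^{-s}$ (Theorem 3). In the plane, thresholding before the linear layer is therefore strictly better.
- For $d\le3$ and $s>d$, the mean-square error under the least favourable prior is $r^{-\gamma-1/2}$ up to logarithms (Theorem 4).

The Matérn fields in [1] are $C^s$ for all $s<3$. For $d=2$ and $s$ near $3$, the uniform exponents are near $5$ for EIT and $7$ for DOT and QPAT, against $3/2$ for point values.

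### 1.3. Organization

Sections 2 and 3 describe the surrogates and the forward problems. Section 4 proves the uniform results, Section 5 treats the mean-square error, and Section 6 concludes.

## 2. Bayesian Inverse Problems for Inclusions

### 2.1. Admissible inclusions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, smooth and connected. Fix a compact set $K\subset\Omega$ with interior points, a non-integer $s>1$, and a contrast $k>1$. Let $\mathcal W$ consist of the functions $w$ on $\mathbb R^d$ with
$$
\|w\|_{C^s}\le M,\qquad |w|+|\nabla w|\ge 1/M,\qquad w\le-1/M\ \text{ off }K,\qquad \max w>0 .
$$
Let $\mathcal S$ be the class of inclusions $A=\{w>0\}$ with $w\in\mathcal W$. For each $A$, choose one such function $w_A$. The coefficient is
$$q_A=1+(k-1)1_A .$$
We take $M$ so large that $\mathcal W$ contains a $C^s$-neighbourhood of a smooth radial function $w_0$ whose inclusion $A_0$ is a ball.

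Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these data and on the measurement set-up. They do not depend on the inclusions, the width or the grid size.

By the implicit function theorem, the boundaries $\partial A$ are locally $C^s$ graphs with uniform bounds. In particular:

- $\operatorname{dist}(x,\partial A)\lesssim|w_A(x)|$ on $\Omega$;
- $\partial A$ meets $O(h^{1-d})$ cells of a grid of size $h$;
- $|\{|w_A|\le t\}\cap Q|\lesssim th^{d-1}$ for each such cell $Q$.

### 2.2. Surrogates of width $r$

Let $\mathcal G$ be a forward map from $\mathcal S$ to a Euclidean space. A surrogate of width $r$ is a composition $\mathcal G_\theta=\mathcal A\circ\mathcal E$ of the following maps.

**Encoder.** On a fine mesh, a dense layer computes weighted integrals of $q_A$. Up to a known affine map, these are
$$
\mathcal E(A)=\Big(\int_A\varphi_i\Big)_{i=1}^r,\qquad \varphi_i\in L^1(\Omega).
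$$

**Approximator.** The map $\mathcal A$ on $\mathbb R^r$ is arbitrary. It includes the first activation and all later layers.

We study
$$
e_r=\inf_{\mathcal E,\mathcal A}\ \sup_{A\in\mathcal S}|\mathcal G(A)-\mathcal G_\theta(A)| .
$$
For a prior $\mu$ on $\mathcal S$ and data $y$ with standard Gaussian noise, the posterior $\mu^y$ has $\mu$-density proportional to $\exp(-\frac12|y-\mathcal G(A)|^2)$. Replacing $\mathcal G$ by $\mathcal G_\theta$ defines $\mu^y_\theta$.

## 3. The Three Imaging Problems

In each problem, a scalar component $g$ of $\mathcal G$ has a state $u_A$ and an adjoint state $v_A$. We single out one *distinguished* component for the lower bounds.

### 3.1. Electrical Impedance Tomography

We use the complete electrode model [13], with electrodes $e_l$, contact impedances $z_l>0$ and voltages summing to zero. A current pattern $I$ produces the pair $(u_A,U_A)$ satisfying
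$$
\int_\Omega q_A\nabla u_A\cdot\nabla\psi+\sum_l\frac1{z_l}\int_{e_l}(u_A-U_{A,l})(\psi-V_l)=I\cdot V
$$
for all test pairs $(\psi,V)$. The data are the voltages for finitely many nonzero patterns. A component is $g(A)=I'\cdot U_A$, and $v_A$ is the potential for $I'$. The distinguished component has $I'=I$.

### 3.2. Diffuse Optical Tomography

Let $\rho>0$ be constant. The state solves $-\rho\Delta u+q_Au=0$ with $u+2\rho\partial_\nu u=f_i$ on $\partial\Omega$. There are finitely many smooth sources $f_i$, and $f_1\ge0$ is nonzero. A component is $g(A)=\frac12\int_{\partial\Omega}u_Af_j$, and $v_A$ is the state for $f_j$. The distinguished component has $i=j=1$.

### 3.3. Quantitative Photoacoustic Tomography

The state solves the same equation with smooth positive Dirichlet data. Let $(\lambda_j,\varpi_j)$ be the Dirichlet eigenpairs of $-\Delta$, with $\varpi_1>0$. Up to sign, the data are $g(A)=-\int q_Au_A\varpi_j$ for $j=1,\dots,N_d$. The adjoint state $v_A\in H^1_0(\Omega)$ solves $-\rho\Delta v+q_Av=\rho\lambda_j\varpi_j$. The distinguished component has $j=1$.

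We call DOT and QPAT the *absorption problems*. By the maximum principle, their distinguished states $u_A,v_A$ have a positive lower bound on $K$, uniformly in $A$.

### 3.4. Common properties

Testing the state and adjoint equations against each other gives, with $\chi=1_A-1_B$,
$$
g(A)-g(B)=-(k-1)\begin{cases}\int\chi\,\nabla u_A\cdot\nabla v_B&\text{(EIT)},\\[2pt] \int\chi\,u_Av_B&\text{(absorption)}.\end{cases}\tag{1}
$$

We use the interior Schauder estimate for transmission problems [14]. Suppose $\operatorname{div}(\sigma\nabla\phi)=\operatorname{div}F$ across a $C^t$ interface, with $t>1$ non-integer. Suppose that on each side $\sigma$ is a positive constant and $F$ is $C^{t-1}$. Then $\phi$ is locally $C^t$ up to the interface on each side, with a bound in terms of $\|\phi\|_{H^1}$ and these data.

It follows that, near $K$, the state $u_A$ equals a function $u^+$ on $A$ and a function $u^-$ off $A$, with these properties. The same holds for $v_A$.

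- **EIT.** The functions $u^\pm$ are bounded in $C^s(\mathbb R^d)$. On $\partial A$, with outer normal $\nu$,
$$\nabla u^-=(\mathrm{Id}+(k-1)\nu\otimes\nu)\nabla u^+.\tag{2}$$
- **Absorption.** The functions $u^\pm$ are bounded in $C^{s+1}(\mathbb R^d)$, and $|u_A-u^+|\lesssim w_A^2$ on $K$.

For the second statement, start from $u_A\in W^{2,p}_{\rm loc}$ for all finite $p$, and apply the estimate repeatedly to $\rho\Delta\partial_ju_A=\partial_j(q_Au_A)$. Since $u_A\in C^1$, the difference $u^+-u^-$ vanishes on $\partial A$ together with its gradient.

We also need second-order expansions. Let $X$ be the energy space of the problem and $S_B:X'\to X$ its solution operator. Write $F^\flat$ for the functional $\psi\mapsto\int F\cdot\nabla\psi$, and put $u=u_B$, $v=v_B$.

In EIT, add to the conductivity a small symmetric matrix field $P$ supported near $K$. By the resolvent identity, $g$ changes by
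$$
-\int P\nabla u\cdot\nabla v+\big\langle(P\nabla v)^\flat,S_B(P\nabla u)^\flat\big\rangle+O\big(\|P\|_\infty^3|\operatorname{supp}P|\big).\tag{3}
$$
In the absorption problems, let $p=q_A-q_B$ be supported within distance $t$ of $\partial B$. Then
$$
g(A)-g(B)=-\int puv+\langle pv,S_B(pu)\rangle+O(t^3).\tag{4}
$$
Indeed, (4) is exact with $S_A$ in place of $S_B$. The trace inequality
$$
\int_{\operatorname{dist}(\cdot,\partial B)<t}\psi^2\lesssim t\|\psi\|_{H^1}^2\tag{5}
$$
shows that $\|pu\|_{X'}$, $\|pv\|_{X'}$ and $\|S_A-S_B\|$ are all $O(t)$.

## 4. Operator Approximation Through a Narrow Layer

### 4.1. What local moments determine

Divide a cube containing $\Omega$ into dyadic cells of side $h$. Let $\mathcal P_h$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$ in each variable. Let $\Pi_h$ be the $L^2$ projection onto it.

**Lemma 1.** *Let $h$ be small, $A,B\in\mathcal S$, $\chi=1_A-1_B$ and $E=A\triangle B$. Suppose $\|\Pi_h\chi\|_\infty\le h^{2s+2}$. Then:*

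*(a) $|E\cap Q|\lesssim h^{s+d-1}$ for every cell $Q$, and $|E|\lesssim h^s$.*

*(b) On $\partial A$, we have $|w_B|\lesssim h^s$, and the tangential part of $\nabla w_B$ is $O(h^{s-1})$.*

*(c) $|\mathcal G(A)-\mathcal G(B)|\lesssim h^\alpha$.*

*Proof.* Subtracting a Taylor polynomial gives, for $0<t\le s+1$,
$$
\Big|\int_Q\chi\phi\Big|\lesssim\|\phi\|_{C^t}\big(h^t|E\cap Q|+h^{2s+2+d}\big).\tag{6}
$$

(a) Since $\chi w_A=|w_A|1_E$, we obtain
$$
\int_{E\cap Q}|w_A|\le C_1h^s|E\cap Q|+C_1h^{2s+2+d}.
$$
So the part of $E\cap Q$ where $|w_A|>2C_1h^s$ has measure at most $\frac12|E\cap Q|+h^{s+2+d}$. The remaining part has measure $O(h^{s+d-1})$. This proves the first bound.

If $Q$ misses $\partial A$, then $\chi$ has one sign on $Q$, so $|E\cap Q|\le h^{2s+2+d}$. On the other $O(h^{1-d})$ cells, $|w_A|\lesssim h$. Summing gives
$$
|E|\lesssim h^s,\qquad\int_E|w_A|\lesssim h^{2s},\qquad\int_Ew_A^2\lesssim h^{2s+1}.\tag{7}
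$$
The same bounds hold with $w_B$.

(b) Near a point of $\partial A$, taken as the origin, write $\partial A$ as $x_d=f(x')$ with $\nabla f(0)=0$. Put $\omega(x')=w_B(x',f(x'))$.

Consider the vertical segment of half-length $\min(c|\omega(x')|,h)$ centred on the graph, with $c$ small. On it $w_B$ has one sign, whereas $1_A$ jumps at the centre. Half of the segment therefore lies in $E$, and (a) gives
$$
\int_{|x'|<h}\min(|\omega|,h)\,dx'\lesssim h^{s+d-1}.
$$
Since $\omega$ is Lipschitz and $s>1$, this forces $|\omega|\lesssim h$ on the disc. Hence the mean of $|\omega|$ on the disc is $O(h^s)$. The same is true for the Taylor polynomial of $\omega$. Equivalence of norms on polynomials gives $|\omega(0)|+h|\nabla\omega(0)|\lesssim h^s$.

(c) Let $u^\pm$ belong to $u_A$ and $v^\pm$ to $v_B$. In the absorption problems,
$$u_Av_B=u^+v^++O(w_A^2+w_B^2),\qquad u^+v^+\in C^{s+1}.$$
So (1), (6) and (7) give the bound $h^{2s+1}$.

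For EIT, put $\phi=\nabla u^+\cdot\nabla v^-$ and $\psi=\phi-\nabla u^-\cdot\nabla v^+$. Both are bounded in $C^{s-1}$, and
$$
\int\chi\nabla u_A\cdot\nabla v_B=\int\chi\phi+\int_{B\setminus A}\psi .
$$
The first term is $O(h^{2s-1})$ by (6) and (7).

Let $\vartheta=\min(1,s-1)$, so that $s\vartheta\ge s-1$. By (b), each $z\in\partial A$ is within $O(h^s)$ of a point $z'\in\partial B$, and the matrices in (2) at $z$ and $z'$ differ by $O(h^{s-1})$. These matrices are symmetric, so inserting (2) for both $u$ and $v$ gives $|\psi(z)|\lesssim h^{s-1}$. Thus $|\psi|\lesssim h^{s-1}+|w_A|^\vartheta$ on $E$. Hölder's inequality and (7) give
$$\int_E|\psi|\lesssim h^{2s-1}+h^{s+s\vartheta}\lesssim h^{2s-1}.\qquad\blacksquare$$

### 4.2. Two interlaced families of perturbations

The encoder is additive over disjoint perturbations of an inclusion. The next lemma measures how far the forward map is from being additive.

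**Lemma 2.** *For every small $h$ there are $n\asymp h^{1-d}$ and inclusions $A(a,b)\in\mathcal S$, continuous in measure with respect to $a,b\in[-1,1]^n$, such that*
$$
1_{A(a,b)}=1_{A(a,0)}+1_{A(0,b)}-1_{A_0}.\tag{8}
$$
*Moreover, the distinguished component satisfies*
$$
g(A(a,b))=g_1(a)+g_2(b)+h^{\alpha+d-1}\,a\cdot Hb+O\big(h^{\alpha+(s-1)/2}\big),\tag{9}
$$
*where the matrix $H$ obeys $\|H-c_0\mathrm{Id}\|\le|c_0|/2$ and $c_0\ne0$ is independent of $h$.*

*Proof.* **Step 1: coordinates.** Let $u,v$ be the states for the ball $A_0$. In the absorption problems, choose any point of $\partial A_0$.

In EIT, $u$ is not constant on $A_0$. Otherwise it would be harmonic in $\Omega$, hence constant, and the current would vanish. Choose a maximum point of $u$ on $\partial A_0$. There the tangential gradient is zero, and the normal current $J$ is nonzero by Hopf's lemma.

Move the chosen point to the origin, and write $A_0$ locally as $x_d<f(x')$ with $\nabla f(0)=0$. Use the volume-preserving coordinates $y=(x',x_d-f(x'))$. The leading coefficient of the equation becomes $\sigma=\sigma_0\,m(y')$, where $m$ is a smooth matrix and $m(0)=\mathrm{Id}$. For absorption, $\sigma_0=\rho$. For EIT, $\sigma_0$ equals $k$ on $y_d<0$ and $1$ on $y_d>0$.

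**Step 2: the flat problem.** Fix a smooth $\beta_0\ge0$ supported in the unit ball, with $\beta_0(0)>0$. Define
$$
\begin{aligned}
&\beta=\beta_0,&&F=\nabla\beta_0&&\text{(EIT)},\\
&\beta=\partial_1\beta_0,&&F=1_{y_d<0}\,(\partial_1\beta_0\,\mathbf e_d-\partial_d\beta_0\,\mathbf e_1)&&\text{(absorption)}.
\end{aligned}
$$
In the second case, $\int F\cdot\nabla\psi=\int_{y_d=0}\beta\psi$.

Let $\phi$ be the finite-energy solution of $\operatorname{div}(\sigma_0\nabla\phi)=\operatorname{div}F$ in $\mathbb R^d$. For $z\in\mathbb R^{d-1}$, set $\kappa(z)=\int F(y-z)\cdot\nabla\phi(y)\,dy$. We claim that, for $|z|>2$,
$$
\kappa(z)=\iint\beta_0(x'-z,0)\,\beta_0(y',0)\,\mathcal K(x'-y')\,dx'dy',
$$
where $\mathcal K$ is smooth away from $0$, homogeneous of degree $-d$, and nonzero at $\mathbf e_1$.

For absorption, $\phi$ is a single-layer potential. Two integrations by parts give $\mathcal K=-\rho^{-1}\partial_1^2\Gamma$, where $\Gamma$ is the Newtonian kernel.

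For EIT, let $\tilde\beta$ be the Poisson extension of $\beta(\cdot,0)$ to both half-spaces, and let $c_*=\frac{k-1}{k(k+1)}$. The transmission conditions are satisfied by
$$
\phi=\beta/k+c_*\tilde\beta\quad(y_d<0),\qquad \phi=\beta-kc_*\tilde\beta\quad(y_d>0).
$$
Hence $\kappa(z)=(1-k)c_*\langle\beta(\cdot-z),(-\Delta')^{1/2}\beta\rangle_{\mathbb R^{d-1}}$, and $\mathcal K$ is a nonzero multiple of $|x'|^{-d}$. This proves the claim.

We can therefore fix $z_0$ with $|z_0|>2$ and $\kappa(z_0)\ne0$, and then $\ell>|z_0|+2$ so large that
$$
\sum_{j\in\mathbb Z^{d-1}\setminus\{0\}}|\kappa(z_0+\ell j)|\le\tfrac14|\kappa(z_0)|.\tag{10}
$$

**Step 3: the inclusions.** Let $R>0$ be small. Index $a$ and $b$ by the $j\in\mathbb Z^{d-1}$ with $h\ell|j|\le R/2$. Put $\delta=\delta_a+\delta'_b$, where
$$
\delta_a=\eta h^s\sum_ja_j\beta(y/h-\ell j),\qquad\delta'_b=\eta h^s\sum_jb_j\beta(y/h-\ell j-z_0).
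$$
Define $F_a$ and $F'_b$ by the same sums, with $F$ in place of $\eta h^s\beta$. All $2n$ supports are disjoint, so $\|F_a\|_2\asymp h^{d/2}|a|$.

Let $\Psi(y)=y+\delta(y)\mathbf e_d$ and $A(a,b)=\Psi(A_0)$. Locally this set is $\{y_d<\delta(y',0)\}$, which gives (8). Since $\|\delta\|_{C^s}\lesssim\eta$, we have $w_0\circ\Psi^{-1}\in\mathcal W$ for a small fixed $\eta$.

**Step 4: expansion.** In EIT, pulling back by $\Psi$ preserves the data and replaces $\sigma$ by
$$\det(D\Psi)\,D\Psi^{-1}\sigma D\Psi^{-T}=\sigma+P .$$
Here $P$ is a function of $a$ plus a function of $b$, and its support has measure $O(h)$. Also $P=P^{\rm lin}+O(h^{2s-2})$, where
$$
P^{\rm lin}=(\partial_d\delta)\sigma-(\mathbf e_d\otimes\nabla\delta)\sigma-\sigma(\nabla\delta\otimes\mathbf e_d).
$$
Since $\sigma\nabla u=J\mathbf e_d+O(R)$, we have $P^{\rm lin}\nabla u=-J\nabla\delta+O(R|\nabla\delta|)$. The remainder in (3) is $O(h^{3s-2})$, and so is the cost of replacing $P$ by $P^{\rm lin}$ in the quadratic term.

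For absorption, apply (4) with $t\asymp h^s$. Write $p=p_a+p'_b$ according to (8). Integration along vertical segments gives
$$
\begin{aligned}
\int p_au\psi&=(k-1)\int_{y_d=0}\delta_au\psi+O(h^{3s/2})\|\psi\|_{H^1}\\
&=(k-1)\eta h^s\int F_a\cdot\nabla(u\psi)+O(h^{3s/2})\|\psi\|_{H^1}.
\end{aligned}
$$
The main term has norm $O(h^{s+1/2})$ in $X'$. Dropping the error therefore changes the quadratic term of (4) by $O(h^{\alpha+(s-1)/2})$. By (5), the functional $\psi\mapsto\int F_a\cdot\nabla(u\psi)$ differs from $u(0)F_a^\flat$ by $O(R+h^{1/2})\|F_a\|_2$. The same statements hold for $b$ and for $v$.

In both cases we obtain (9), with a bilinear form satisfying
$$
h^d\,a\cdot Hb=c_1\langle F_b'^{\,\flat},S_{A_0}F_a^\flat\rangle+O(R+h^{1/2})\,h^d|a||b|.\tag{11}
$$
Here $c_1=2\eta^2J^2$ for EIT and $c_1=2\eta^2(k-1)^2u(0)v(0)$ for absorption.

**Step 5: freezing the coefficients.** Take any sequence $h\to0$ and any $a,b$, normalized so that $\|F_a\|_2=\|F'_b\|_2=1$. These fields tend weakly to zero, because their supports shrink in measure.

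Let $\phi=S_{A_0}F_a^\flat$. Let $\phi'$ solve the flat problem with source $F'_b$, and have mean zero on the ball $B_{2R}$. Both are bounded in $H^1(B_{2R})$ and tend to zero in $L^2(B_{2R})$. Take $\zeta\in C_c^\infty(B_{2R})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_R$. Testing the two equations with $\zeta\phi'$ and $\zeta\phi$ gives
$$
\int F_a\cdot\nabla\phi'=\int\zeta\sigma\nabla\phi\cdot\nabla\phi'+o(1),\qquad
\int F'_b\cdot\nabla\phi=\int\zeta\sigma_0\nabla\phi\cdot\nabla\phi'+o(1).
$$
The right sides differ by $O(R)+o(1)$.

Together with (11), this shows that $H$ differs in operator norm by $O(R)+o(1)$ from the matrix with entries $c_1\kappa(z_0+\ell(j'-j))$. Fix $R$ small and use (10). The lemma follows with $c_0=c_1\kappa(z_0)$. $\blacksquare$

### 4.3. The forward map and the posterior

**Theorem 1.** *For each of the three problems, $e_r\asymp r^{-\gamma}$. The upper bound is attained with a ReLU network as approximator and one encoder common to all three problems.*

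*Proof of the upper bound.* We may assume that $r$ is large. Choose the smallest dyadic $h$ with $C_2h^{1-d}\le r$, where $C_2$ is a large constant. Let the functions $\sqrt r\,\varphi_i$ be independent standard Gaussian elements of $\mathcal P_h$.

Given $A$ and $B$, subdivide every dyadic cube that meets $\partial A\cup\partial B$, stopping at side $h$. The resulting tree has $O(h^{1-d})$ vertices, and $\Pi_h(1_A-1_B)$ is a polynomial on each leaf. There are $\exp O(h^{1-d})$ such trees. Each defines a subspace of dimension $O(h^{1-d})$.

The least singular value of an $r\times m$ standard Gaussian matrix is at least $\sqrt r-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [15]. By a union bound, with probability at least $1-e^{-cr}$,
$$
\|\Pi_h(1_A-1_B)\|_2\le2|\mathcal E(A)-\mathcal E(B)|\qquad\text{for all }A,B\in\mathcal S.\tag{12}
$$
Fix such an encoder. On $\mathcal P_h$ we have $\|\cdot\|_\infty\lesssim h^{-d/2}\|\cdot\|_2$. So either Lemma 1 applies, or $|\mathcal E(A)-\mathcal E(B)|\gtrsim h^{2s+2+d/2}$. As $g$ is bounded, in both cases
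$$
|g(A)-g(B)|\le Ch^\alpha+\Lambda|\mathcal E(A)-\mathcal E(B)|_1,\qquad\Lambda=Ch^{-2s-2-d/2}.
$$
Take a finite set $\mathcal S_0\subset\mathcal S$ whose codes are $h^\alpha/\Lambda$-dense in $\mathcal E(\mathcal S)$ for $|\cdot|_1$. For each component, set
$$
\mathcal A(x)=\min_{B\in\mathcal S_0}\big(g(B)+\Lambda|x-\mathcal E(B)|_1\big).
$$
Then $|\mathcal A(\mathcal E(A))-g(A)|\lesssim h^\alpha\asymp r^{-\gamma}$. Minima and absolute values are represented exactly by ReLU networks.

*Proof of the lower bound.* Fix any encoder. Apply Lemma 2 with $h=cr^{-1/(d-1)}$, where $c$ is small, so that $n\ge4r$.

For $x$ on the unit sphere of $\mathbb R^{2r+1}$, cut $[0,n]$ into consecutive intervals of lengths $nx_i^2$. Consider the step function equal to $\operatorname{sign}x_i$ on the $i$-th interval, and let $a_j(x)$ be its integral over $[j-1,j]$. The map $x\mapsto a(x)\in[-1,1]^n$ is odd and continuous. At least $n-2r$ coordinates of $a(x)$ equal $\pm1$.

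By the Borsuk–Ulam theorem, some $a=a(x)$ satisfies the $2r$ equations
$$
\mathcal E(A(a,0))=\mathcal E(A(-a,0)),\qquad\mathcal E(A(0,a))=\mathcal E(A(0,-a)).
$$
By (8), the four inclusions $A(\pm a,\pm a)$ have the same code. On the other hand, (9) and $|a|^2\ge n/2$ give
$$
\Big|\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,g(A(\epsilon a,\epsilon'a))\Big|
\ge|c_0|\,nh^{\alpha+d-1}-Ch^{\alpha+(s-1)/2}\gtrsim h^\alpha .
$$
So two inclusions with the same code have data at distance $\gtrsim r^{-\gamma}$. $\blacksquare$

The four inclusions differ pairwise on sets of volume $\gtrsim r^{-s/(d-1)}$. Thus an optimal code determines the data much more accurately than any code determines the inclusion.

**Theorem 2.** *Fix $Y\ge1+\sup_{\mathcal S}|\mathcal G|$. With the infimum taken over surrogates of width $r$,*
$$
\inf_{\mathcal G_\theta}\ \sup_\mu\ \sup_{|y|\le Y}d_{\rm Hell}(\mu^y,\mu^y_\theta)\asymp r^{-\gamma}.
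$$

*Proof.* For the surrogate of Theorem 1, the two log-likelihoods are bounded and differ by $O(r^{-\gamma})$. The normalized densities are therefore bounded below and differ by $O(r^{-\gamma})$. This gives the upper bound.

For any surrogate, take $A,B$ with equal codes and $D=|\mathcal G(A)-\mathcal G(B)|\gtrsim r^{-\gamma}$. Let $\mu$ be uniform on $\{A,B\}$, so that $\mu_\theta^y=\mu$. For
$$y=\tfrac12(\mathcal G(A)+\mathcal G(B))+(\mathcal G(A)-\mathcal G(B))/D,$$
the true posterior has log-odds $D$. Its Hellinger distance from $\mu$ is therefore $\gtrsim r^{-\gamma}$. $\blacksquare$

### 4.4. Encoding the level-set function

**Theorem 3.** *Suppose instead that the encoder acts on $w\in\mathcal W$. In each of the three problems, the best uniform error from $r$ point values of $w$ is $\asymp r^{-s/d}$. The best uniform error from $r$ arbitrary linear functionals of $w$ is $\gtrsim r^{-s}$.*

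*Proof.* Two functions in $\mathcal W$ that agree on a grid of size $h$ differ by $O(h^s)$ on $K$. Their inclusions differ by a set of volume $O(h^s)$, and (1) gives the upper bound.

For the lower bounds, consider the balls $A_t=\{w_0>t\}$ for $|t|\le t_0$, with $t_0$ small. We claim that there are balls $O_t$ of fixed radius, centred on $\partial A_t$, such that
$$
g(A_t)-g(B)\gtrsim|(B\setminus A_t)\cap O_t|\qquad\text{whenever }A_t\subset B\in\mathcal S.\tag{13}
$$
For absorption, this follows from (1) and positivity. For EIT, use the monotonicity inequality [16]
$$g(A_t)-g(B)\ge(1-1/k)\int_{B\setminus A_t}|\nabla u_{A_t}|^2 .$$
The norm $\|\nabla u_{A_t}\|_{L^2(A_t)}$ is positive and continuous in $t$. By the maximum principle and (2), $\max_{\partial A_t}|\nabla u^-|\gtrsim1$. Uniform Hölder continuity of $\nabla u^-$ then provides $O_t$.

Given $r$ sensors, use cells of side $h=(\varepsilon/r)^{1/d}$, with $\varepsilon$ small and fixed. In each cell without an interior sensor, place a nonnegative bump equal to $\eta h^s$ on all but a fraction $\varepsilon$ of the cell. For small $\eta$, the sum $f$ of these bumps is small in $C^s$. By the coarea formula, some $t$ has $f=\eta h^s$ on all of $\partial A_t$ except for area $O(\varepsilon)$. The functions $w_0-t$ and $w_0-t+f$ have the same code, and (13) separates their data by $\gtrsim h^s$.

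Given $r$ linear functionals, take $r+1$ disjoint bumps of width $\asymp1/r$ in $(-t_0,t_0)$. For some nonzero combination $f$, all the functionals annihilate $f\circ w_0$. Normalize so that $\max|f|=f(t)=\eta r^{-s}$ at some $t$. The inclusions of $w_0-t$ and $w_0-t+f\circ w_0$ are $A_t$ and $A_{t'}$, with $t-t'=f(t')\gtrsim r^{-s}$. Apply (13) again. $\blacksquare$

## 5. Mean-Square Approximation

The approximation theorem in [1] measures error in $L^2(\mu)$ and lets the network depend on $\mu$. Under this criterion precision must be limited, because one real number can store many pixels of a binary image in its digits. We therefore require $\|\varphi_i\|_{L^1}\le1$ and add polynomially small noise to the code. With $Z$ an independent standard Gaussian vector, set
$$
\bar e_r=\sup_\mu\ \inf_{\mathcal E,\mathcal A}\Big(\mathbb E\,\big|\mathcal G(A)-\mathcal A(\mathcal E(A)+r^{-L}Z)\big|^2\Big)^{1/2},\qquad A\sim\mu .
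$$

**Theorem 4.** *Let $d\in\{2,3\}$ and $s>d$. For every sufficiently large fixed $L$ and all $r\ge2$,*
$$
(r\log r)^{-\gamma-1/2}\lesssim\bar e_r\lesssim r^{-\gamma-1/2}.
$$

*Proof of the lower bound.* Use Lemma 2 with $n\asymp C_3r\log r$ and $C_3$ large. Let the coordinates of $a$ and $b$ be independent uniform signs.

Split the noise into two independent halves. Let $\xi$ and $\xi'$ be the correspondingly noisy codes of $A(a,0)$ and $A(0,b)$. By (8), they determine the output. The Gaussian channel bound gives $I(a;\xi)\lesssim r\log r$ for the mutual information.

Put $\Sigma=\mathbb E\operatorname{Cov}(a\mid\xi)$, so that $0\le\Sigma\le\mathrm{Id}$. By Pinsker's inequality and independence of the signs,
$$
\operatorname{tr}(\mathrm{Id}-\Sigma)=\sum_j\mathbb E\big(\mathbb E[a_j\mid\xi]\big)^2\le2I(a;\xi)\lesssim r\log r .
$$
The same holds for $\Sigma'=\mathbb E\operatorname{Cov}(b\mid\xi')$.

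Draw conditionally independent copies $\tilde a,\tilde b$ given $(\xi,\xi')$. Then
$$
\tfrac14\mathbb E\big[(a-\tilde a)\cdot H(b-\tilde b)\big]^2=\operatorname{tr}(\Sigma H\Sigma'H^T)\ge\operatorname{tr}(HH^T)-C\|H\|^2r\log r\gtrsim n .
$$
Each of the four pairs formed from $a,\tilde a$ and $b,\tilde b$ has the same joint law with $(\xi,\xi')$. The alternating sum of $g$ over these pairs therefore has $L^2$ norm at most four times the root-mean-square error in $g$. By (9), that norm is at least
$$ch^{\alpha+(d-1)/2}-Ch^{\alpha+(s-1)/2}.$$
Since $s>d$, this is $\gtrsim n^{-\gamma-1/2}$.

*Proof of the upper bound.* We construct a random encoder whose root-mean-square error is $O(h^{\alpha+(d-1)/2})$ for each fixed $A$, with $h$ as in the upper bound of Theorem 1. Fubini's theorem then gives a deterministic encoder for each $\mu$. Outputs are clipped to a fixed bounded range, so events of exponentially small probability can be ignored. Normalizing the weights costs only a power of $r$ in precision.

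Use half of the neurons as in (12). For large $L$, the nearest code in a fine finite net yields an inclusion $B$ to which Lemma 1 applies. We condition on $B$. All further randomness is independent of it.

**Step 1: expansion about $B$.** Let $N$ be a mollification of $-\nabla w_B$ at a small fixed scale, so that $N\cdot\nu\gtrsim1$ on $\partial B$. Use the tubular coordinates $z+tN(z)$, with $z\in\partial B$.

By Lemma 1(b), applied in both directions, $\partial A$ is a graph $t=\delta(z)$ with $\|\delta\|_{C^s}\lesssim1$ and $|\delta|\lesssim h^s$. By interpolation, $|\nabla\delta|\lesssim h^{s-1}$. The set $E$ is the region between the two boundaries. Otherwise it would contain a ball of fixed radius, contrary to Lemma 1(a).

Put $\|\delta\|_h^2=\int_{\partial B}(\delta^2+h^2|\nabla\delta|^2)$. We claim that
$$
g(A)=g(B)+\int\chi\phi+\mathcal Q(\delta,\delta)+O\big(h^{\alpha+(d-1)/2}\big),\tag{14}
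$$
where $\phi$ and the bilinear form $\mathcal Q$ depend only on $B$ and $h$, and
$$
\|\phi\|_{C^{\alpha-s}}\lesssim1,\qquad|\mathcal Q(\delta,\delta')|\lesssim h^{\alpha-2s}\|\delta\|_h\|\delta'\|_h .
$$

For EIT, let $W(z+tN)=\delta(z)\zeta(t/h)N(z)$, where $\zeta$ is a cutoff with $\zeta(0)=1$. Then $\mathrm{id}+W$ maps $B$ to $A$, and
$$\|DW\|_\infty\lesssim h^{s-1},\qquad\|DW\|_2^2\lesssim h^{-1}\|\delta\|_h^2 .$$
Pull back and expand (3) to second order in $DW$. The quadratic terms define $\mathcal Q$, and the remainder is $O(h^{3s-2})$. The linear term is $-\int DW:T$, where
$$T=q_B\big((\nabla u\cdot\nabla v)\mathrm{Id}-\nabla u\otimes\nabla v-\nabla v\otimes\nabla u\big).$$
The tensor $T$ is divergence-free and $C^{s-1}$ on each side of $\partial B$. Integrating by parts turns the linear term into $\int_{\partial B}\phi\,\delta\,N\cdot\nu$ with $\phi\in C^{s-1}$. After extending $\phi$, this equals $\int\chi\phi+O(h^{2s})$. Both errors are admissible because $s>2$ and $d\le3$.

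For absorption, use (4). Replacing $uv$ by $u^+v^+$ in the linear term costs $O(h^{3s})$ and defines $\phi$. Let $I_h$ be the continuous piecewise multilinear Clément interpolant near $K$ [17]. It is bounded on $H^1$, and $\|\psi-I_h\psi\|_2\lesssim h\|\psi\|_{H^1}$. Hence $\|\psi-I_h\psi\|_{L^2(\partial B)}\lesssim h^{1/2}\|\psi\|_{H^1}$. The hypothesis of Lemma 1 gives
$$
\int\chi\psi=\int_{\partial B}\delta\,(N\cdot\nu)(\psi-I_h\psi)+O(h^{3s/2})\|\psi\|_{H^1}.
$$
Inserting the main term into both factors of the quadratic term of (4) defines $\mathcal Q$. The error is $O(h^{\alpha+(s-1)/2})$. This proves (14).

**Step 2: local tests.** Attach to each grid point near $K$ a bounded number of uniformly bounded functions $\psi_m$, supported within distance $O(h)$ of it. Let the remaining weights be independent Gaussian combinations of the $\psi_m$.

Since $B$ is known, these neurons give a Gaussian matrix applied to the vector $(\int\chi\psi_m)_m$. This vector is supported on a known set of $O(h^{1-d})$ indices. For large $C_2$, the singular value bound lets us recover it with error $O(r^{C-L})$. We ignore this error until the end.

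Fix $\varepsilon>0$ with $1+(d+\varepsilon)/2<s$. Each test below contains a real trigonometric basis function $\tau_j$ on a fixed torus, rescaled by $h$. The indices $j$ are drawn independently for all tests, with probabilities $\pi_j\asymp(1+|j|)^{-d-\varepsilon}$.

**Step 3: the linear term.** On each cell $Q$ near $\partial B$, subtract from $\phi$ its Taylor polynomial. This changes $\int\chi\phi$ by $O(h^{2s+2})$. Cut off the remainder outside a neighbourhood of $Q$ and expand it as $\sum_j\phi_{Q,j}\tau_j$. Its regularity gives
$$\sum_j\phi_{Q,j}^2/\pi_j\lesssim h^{2(\alpha-s)}.$$
With the test $1_Q\tau_j$, the variable $\pi_j^{-1}\phi_{Q,j}\int_Q\chi\tau_j$ is an unbiased estimate of the contribution of $Q$. By Lemma 1(a), its second moment is $O(h^{2\alpha+2d-2})$. The sum over $O(h^{1-d})$ cells has variance $O(h^{2\alpha+d-1})$.

**Step 4: the quadratic term.** Take a Lipschitz partition of unity $\omega_1,\dots,\omega_d$ on $\partial B$, with $|\nu_i|\ge1/(2\sqrt d)$ on the support of $\omega_i$. There the boundaries are locally graphs $x_i=f_A(x')$ and $x_i=f_B(x')$. The difference $f=f_A-f_B$ is bounded in $C^s$ and is $O(h^s)$.

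Since $z+\delta N\in\partial A$,
$$
f(z')=\delta\Big(N_i-N'\cdot\int_0^1\nabla f_A(z'+t\delta N')\,dt\Big)=\delta\Big(\frac{N\cdot\nu}{\nu_i}+\varrho\Big),
$$
with $|\varrho|\lesssim h^{s-1}$ and $|\nabla\varrho|\lesssim1$. So $\delta$ differs from $\sum_i\omega_i\nu_i(N\cdot\nu)^{-1}f$ by $O(h^{s+1})$ in $\|\cdot\|_h$.

Split each $f$ using a smooth partition of unity in $x'$, formed from grid translates $\Theta$ of one bump of width $\asymp h$. Each Fourier coefficient of $\Theta f$ is
$$
f_j=\pm c\,h^{1-d}\int\chi\,\Theta(x')\,\tau_j(x')\,1_{\{|x_i-x_i^0|<Ch\}}\,dx .
$$
Here the sign and the grid coordinate $x_i^0$ are determined by $B$, and $C$ is so large that neither graph meets the ends of the box. Thus $f_j$ is a local test. Moreover,
$$\sum_j(1+|j|)^2f_j^2/\pi_j\lesssim h^{2s}.$$

Replace each $\Theta f$ by $\pi_j^{-1}f_j\tau_j$, multiplied by a cutoff at scale $h$ equal to one on $\operatorname{supp}\Theta$. This gives an estimate $\hat\delta$ with $\|\mathbb E\hat\delta-\delta\|_h\lesssim h^{s+1}$. It is a sum of $O(h^{1-d})$ independent pieces with boundedly overlapping supports. Each piece has second moment $O(h^{2s+d-1})$ in $\|\cdot\|_h$. Hence, for every linear functional $\lambda$ bounded in this norm,
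$$
\mathbb E\|\hat\delta\|_h^2\lesssim h^{2s},\qquad\operatorname{Var}\lambda(\hat\delta)\lesssim h^{2s+d-1}\|\lambda\|^2 .
$$
Let $\hat\delta'$ be an independent copy, built from a second set of tests. Then $\mathcal Q(\hat\delta,\hat\delta')$ estimates $\mathcal Q(\delta,\delta)$ with bias $O(h^{\alpha+1})$ and variance $O(h^{2\alpha+d-1})$.

Finally, discard all sampled terms with $|j|>h^{-C}$. For large $C$, the weighted coefficient bounds show that this adds a bias $O(h^{\alpha+1})$. The estimator is then a quadratic polynomial in the tests, with coefficients bounded by a power of $r$. The recovery error of Step 2 is therefore negligible for large $L$. By (14), the total error is $O(h^{\alpha+(d-1)/2})=O(r^{-\gamma-1/2})$. $\blacksquare$

## 6. Conclusion

A linear layer acting on the thresholded coefficient can spend its whole width on the interface without knowing where the interface lies. Its accuracy is limited by the interaction of neighbouring boundary perturbations. This interaction has order $+1$ in EIT and order $-1$ in DOT and QPAT, which accounts for the exponents $2s-1$ and $2s+1$.

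Our results concern the width of the first layer alone, and give no bound on the size or training cost of the later layers. They exclude inclusions that touch $\partial\Omega$ or have nearly singular boundaries. The mean-square lower bound is for the least favourable prior, and we have not determined the exact rate for a given Gaussian prior.
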